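# Finite systems of inferential rules for conditional independence: A complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the closure of a set of conditional independence statements under an arbitrary finite system of Horn rules extending the semi-graphoid properties. Given a finite family of Bayesian networks, we ask how hard the implication problem must be if the rules are valid in that family. The answer depends on three networks with five nodes. If none of them arises from the family by marginalization and conditioning, the graphoid properties and one threshold rule form a valid system whose implication problem is solvable in polynomial time. If one of them arises, the problem is PSPACE-hard for every finite valid system, whether or not it is probabilistically sound. If two specific ones arise, it is EXPTIME-complete for every such system. The number five is optimal.

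*Keywords:* Conditional independence models; Graphoid properties; Inferential rules; Closure; Bayesian networks; Computational complexity

## 1. Introduction

Reasoning about conditional independence takes a similar form in probability and in several other theories of uncertainty. A list $J$ of statements is given, and further statements are derived by finitely many rules, usually the semi-graphoid or the graphoid properties [4,19]. Deciding whether a given statement can be derived is the implication problem. It was recognized early as an obstacle to building a Bayesian network from such a list [25].

Since the closure can be exponentially larger than $J$, Studený [23,24] proposed to store only its dominant triples. Baioletti, Busanello and Vantaggi [1] did this for graphoids, first with two generalized rules and then with a single one, and called the result the fast closure. They ended by asking whether other groups of rules can serve the same purpose, and whether implication can be tested faster with a better data structure.

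Here we treat all finite groups of rules at once, including those that derive more than the graphoid properties. Additional rules enlarge the closure, but they may also simplify it. For instance, the finite system for stable independence has an implication problem in coNP [18]. The price is that some models violate the new rules; stable independence excludes the network $1\to2\leftarrow3$. We therefore fix the models that the rules must respect, and ask whether some finite system respects them and has a feasible closure. By a rule we mean a Horn scheme on disjoint sets of variables, which can be applied under any additional common conditioning set.

We answer this question for every finite family of Bayesian networks. The obstructions are

$$N_1:\ 1\to2\leftarrow3\to4\leftarrow5,\qquad N_2:\ 1\leftarrow2\to3\leftarrow4\to5,\qquad N_3:\ 1\to2\leftarrow3\leftarrow4\leftarrow5 .$$

If none of them is obtained from a member of the family by marginalization and conditioning, we add one rule, valid in the family, to the graphoid properties. The resulting closure has a representation that can be built and queried in polynomial time. Otherwise, implication is PSPACE-hard for every finite system that extends the semi-graphoid properties and is valid in the family. The two cases exclude each other unless P = PSPACE.

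If both $N_1$ and $N_3$ are obtained, every such system is EXPTIME-complete. Hence, without any complexity assumption, no finite extension of the semi-graphoid properties is both valid in all five-node networks and decidable in polynomial time. With four nodes such an extension exists.

Earlier lower bounds concern one notion of implication at a time. Matúš [16] showed that semi-graphoid derivations can be exponentially long. Probabilistic implication has no finite axiomatization [22], is undecidable [9,12], and is coNEXPTIME-hard for binary variables [13]; see [5] for non-axiomatizability in directed graphs. These results do not say whether some other finite system, possibly unsound, could be efficient. Our method uses the observation of [1] that the rules act variable by variable and commute with projections. This brings in ideas from Boolean constraint satisfaction [21]: near-unanimity operations [2,7], the weakness of finite sets of partial operations [10], and the simulation of machines by closure under operations [8] and by changes of single variables [6].

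Section 2 defines rules, minors and path models. Section 3 gives the threshold rules, the algorithm and the networks to which it applies. Section 4 contains the reduction behind the lower bounds, and Section 5 proves the dichotomy. Section 6 lists what remains open.

## 2. Graphoids and inferential rules

Let $S$ be a finite set of variables. We write $S^{(3)}$ for the set of triples $(A,B,C)$ of disjoint subsets of $S$ with $A,B$ nonempty, read as "$A$ is independent of $B$ given $C$". A *model* is a subset of $S^{(3)}$. Triples with an empty first or second component are regarded as belonging to every model. Braces around singletons are omitted.

A *semi-graphoid* is a model closed under G1–G4 below, and a *graphoid* is also closed under G5:

- G1: $(A,B,C)\vdash(B,A,C)$;
- G2: $(A,B\cup B',C)\vdash(A,B,C)$;
- G3: $(A,B\cup B',C)\vdash(A,B,C\cup B')$;
- G4: $(A,B,C\cup B'),\ (A,B',C)\vdash(A,B\cup B',C)$;
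- G5: $(A,B,C\cup B'),\ (A,B',C\cup B)\vdash(A,B\cup B',C)$.

As in [1], $\theta'$ is *g-included* in $\theta$ if it follows from $\theta$ by G1–G3. The *elementary* triples g-included in $(A,B,C)$ are the triples $(i,j,K)$ and $(j,i,K)$ with $i\in A$, $j\in B$ and $C\subseteq K\subseteq(A\cup B\cup C)\setminus\{i,j\}$.

**Proposition 1** ([14]; [20, Lemmas 1 and 3]). *A triple belongs to a semi-graphoid if and only if all the elementary triples g-included in it do. A symmetric set of elementary triples is the elementary part of a graphoid if and only if it is closed under*

- G4e: $(i,j,K\cup l),\ (i,l,K)\vdash(i,j,K),\ (i,l,K\cup j)$;
- G5e: $(i,j,K\cup l),\ (i,l,K\cup j)\vdash(i,j,K),\ (i,l,K)$.

*A graphoid contains $(A,B,C)$ if and only if it contains $(i,j,(A\cup B\cup C)\setminus\{i,j\})$ for all $i\in A$, $j\in B$.*

**Definition 2.** A *rule* consists of finitely many premises and one conclusion, all of them triples over a finite set of letters. An *instance* on $S$ is obtained by replacing the letters by pairwise disjoint, possibly empty, subsets of $S$, and adding to every third component one further set disjoint from these, the *context*. The rule is *valid* in a model if the model is closed under all its instances. A *finite system* is a finite set $\mathcal R$ of rules such that every model closed under $\mathcal R$ is a semi-graphoid.

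The *implication problem* for $\mathcal R$ has as input $S$, a set $J\subseteq S^{(3)}$ and a triple $\theta$. It asks whether $\theta$ lies in the closure of $J$ under $\mathcal R$. For a fixed finite system it is in EXPTIME, because there are $2^{O(|S|)}$ triples and instances.

**Definition 3** (cf. [15]). Let $M$ be a model on $S$. For disjoint $S',D\subseteq S$, the model $\{(A,B,C)\in S'^{(3)}:(A,B,C\cup D)\in M\}$ is a *minor* of $M$. For $S''\supseteq S$, the *extension* of $M$ to $S''$ consists of the triples whose projection $(A\cap S,B\cap S,C\cap S)$ is in $M$.

**Lemma 4.** *A rule valid in $M$ is valid in its minors and extensions.*

**Proof.** An instance on $S'$ becomes an instance on $S$ when $D$ is added to its context. The projection on $S$ of an instance on $S''$ is an instance on $S$. □

For a directed acyclic graph (DAG) $G$, let $M(G)$ be its d-separation model, which is a graphoid [19]. A rule is valid in $G$ if it is valid in $M(G)$. We identify models that differ only in the names of the variables.

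A *signed path* $\pi$ is a sequence of distinct elements of $S$ whose inner nodes carry a sign, such as $[a,z^+,w^-,b]$. The sequence of signs is its *signature*. Given a set $C$, a node with sign $+$ is *open* if it is in $C$, and a node with sign $-$ is open if it is not in $C$. Otherwise the node is *closed*. The path *refutes* $(A,B,C)$ if it passes through an element of $A$ and an element of $B$ such that all nodes strictly between them are outside $A\cup B$ and open given $C$.

Let $I_\pi$ be the set of triples not refuted by $\pi$. This is d-separation in a path whose colliders are the $+$ nodes, with a hidden common parent inserted between consecutive $+$ nodes. So $I_\pi$ is a semi-graphoid. The networks $N_1,N_2,N_3$ correspond to the signatures $(+,-,+)$, $(-,+,-)$, $(+,-,-)$.

**Lemma 5.** *Let $\pi$ have a signature of length two. Unless this is $(-,-)$, every rule valid in $N_1$ is valid in $I_\pi$. Unless it is $(+,+)$, every rule valid in $N_2$ or in $N_3$ is valid in $I_\pi$.*

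**Proof.** Apply Lemma 4, reversing the path if necessary. Deleting an end node gives $(+,-)$ in all three networks, and $(-,-)$ in $N_3$. Deleting node 3 of $N_1$ gives $(+,+)$. Conditioning on node 3 of $N_2$ gives $(-,-)$. □

The *dual* of $(A,B,C)$ is $(A,B,S\setminus(A\cup B\cup C))$ [14]. Duality exchanges G2 and G3 and maps instances of G1 and G4 to instances of the same rules. A path refutes a triple if and only if the path with opposite signs refutes the dual triple.

## 3. Threshold rules

Fix $d\ge3$. Let $\mathrm{thr}(C_1,\dots,C_d)$ be the set of elements that lie in at least two of the $C_i$, and consider

$$T_d:\qquad(A,B,C_1),\dots,(A,B,C_d)\vdash(A,B,\mathrm{thr}(C_1,\dots,C_d)).$$

This is a rule in the sense of Definition 2, with one letter for each cell of the Venn diagram of the $C_i$. For a model $M$, put $M_{ij}=\{K:(i,j,K)\in M\}$.

**Lemma 6.** *$T_d$ is valid in a semi-graphoid $M$ if and only if every $M_{ij}$ is closed under $\mathrm{thr}$. In particular, $T_3$ is valid in every semi-graphoid on at most four variables.*

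**Proof.** The first claim follows from Proposition 1 and the identity $\mathrm{thr}(C_1\cup D,\dots,C_d\cup D)=\mathrm{thr}(C_1,\dots,C_d)\cup D$. With four variables, the members of $M_{ij}$ are subsets of a two-element set. On each element, two of $C_1,C_2,C_3$ agree with $\mathrm{thr}(C_1,C_2,C_3)$, so one of them agrees with it on both elements. □

**Example 1.** No $T_d$ is valid in $N_1$, $N_2$ or $N_3$. In these networks the only set that fails to separate 1 from 5 is $\{2,4\}$, $\{3\}$ and $\{2\}$, respectively. These sets are the thresholds of $\{2\},\{4\},\{2,3,4\}$, of $\{2,3\},\{3,4\}$ and of $\{2,3\},\{2,4\}$, each list being completed by empty sets.

### 3.1. Algorithm with a threshold rule

On indicator vectors, $\mathrm{thr}$ is a near-unanimity operation: if all arguments but one are equal, it returns their common value. We use two known facts.

- If a family of sets is closed under $\mathrm{thr}$, it contains every set $K$ that agrees with some member on each set of at most $d-1$ elements [2].
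- Satisfiability of a system of Boolean constraints, each of bounded arity and closed under $\mathrm{thr}$, is decidable in polynomial time [7].

For each unordered pair $i,j$ and each $W\subseteq S\setminus\{i,j\}$ with $|W|\le d-1$, the algorithm keeps a family $P_{ij,W}$ of subsets of $W$. Let $[P]$ be the set of elementary triples $(i,j,K)$ such that $K\cap W\in P_{ij,W}$ for all these $W$.

**Algorithm 1.** Closure by G1–G5 and $T_d$.

1. Initialize $P_{ij,W}$ with the sets $K\cap W$ such that $(i,j,K)$ is g-included in a triple of $J$, and close it under $\mathrm{thr}$.
2. While some instance of G4e or G5e has its premises in $[P]$ and has a conclusion $(i,j,K)$ with $K\cap W\notin P_{ij,W}$ for some $W$, add $K\cap W$ to $P_{ij,W}$ and close that family under $\mathrm{thr}$.
3. Return $P$.

**Theorem 7.** *For fixed $d$, Algorithm 1 runs in polynomial time, and $[P]$ is the elementary part of the closure of $J$ under G1–G5 and $T_d$. The implication problem for this system is solvable in polynomial time.*

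**Proof.** Let $M$ be the closure. By induction, each member of $P_{ij,W}$ is the intersection of $W$ with a member of $M_{ij}$. By the first fact above, this implies $[P]\subseteq M$, and so step 2 preserves the property.

On termination, $[P]$ contains the elementary triples g-included in members of $J$ and is closed under G4e and G5e. For each pair $i,j$, its conditioning sets are closed under $\mathrm{thr}$. By Proposition 1 and Lemma 6, it is the elementary part of a graphoid that contains $J$ and satisfies $T_d$. That graphoid is therefore $M$.

In step 1, each triple of $J$ contributes an interval of sets $K$, whose intersections with $W$ are easily listed. There are $O(|S|^{d+1})$ possible additions in step 2. To find one, run through the rule, its three distinguished variables, the conclusion, the set $W$ and the missing subset. What remains unknown is the conditioning set of the instance. It is subject to polynomially many constraints of bounded arity closed under $\mathrm{thr}$, so the second fact applies. Finally, the last part of Proposition 1 reduces a query to at most $|S|^2$ tests in $[P]$. □

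### 3.2. Networks satisfying a threshold rule

**Definition 8.** A DAG $G$ is *tame* if none of $M(N_1),M(N_2),M(N_3)$ is a minor of $M(G)$.

**Theorem 9.** *Let $G$ have $n$ nodes and let $d\ge\max(3,n-1)$. Then $T_d$ is valid in $G$ if and only if $G$ is tame.*

**Proof.** Necessity follows from Lemma 4 and Example 1. For sufficiency, write $\mathrm{An}(Z)$ for $Z$ together with its ancestors, and $U^m$ for the moral graph of an ancestral set $U$. Recall that $(i,j,K)\in M(G)$ if and only if $K$ separates $i$ from $j$ in $\mathrm{An}(\{i,j\}\cup K)^m$ [11].

Suppose that $C_1,\dots,C_d\in M(G)_{ab}$, but that $K=\mathrm{thr}(C_1,\dots,C_d)$ is not in this family. Put $U_0=\mathrm{An}(\{a,b\})$. Choose a minimal ancestral set $U$ with $U_0\subseteq U\subseteq \mathrm{An}(\{a,b\}\cup K)$ such that $U^m$ has a path from $a$ to $b$ avoiding $K$. Let $P$ be a shortest such path, with inner nodes $y_1,\dots,y_r$. It has no chords.

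Let $c_1,\dots,c_s$ be the nodes of $U\setminus U_0$ with no child in $U$. Then $U=U_0\cup\mathrm{An}(\{c_1,\dots,c_s\})$, and each $c_l$ lies in $\mathrm{An}(K)$. The neighbours of $c_l$ in $U^m$ are its parents, which are pairwise adjacent. Hence $c_l$ is not on $P$, and it has at most two parents on $P$. By minimality of $U$, some edge of $P$ is missing from $(U\setminus c_l)^m$. Its ends are non-adjacent in $G$, and $c_l$ is their only common child in $U$. Different $c_l$ give different edges, so $s\le r+1$.

If $s=0$, every $C_i$ contains some $y_j$. Since $r<d$, some $y_j$ is in two of them and hence in $K$, a contradiction.

If $s=1$ and $r\le1$, take $z\in K$ with $c_1\in\mathrm{An}(z)$. Two of the $C_i$ contain $z$, and both must meet $P$, because $U\subseteq\mathrm{An}(\{a,b\}\cup C_i)$ for them. So $r=1$ and $y_1\in K$, again a contradiction.

In the remaining cases, $s\ge1$ and $r+s\ge3$. Form a signed path $\pi$ from $P$ by giving each $y_j$ the sign $-$ and inserting each $c_l$, with sign $+$, on its edge. Let $S'$ be its node set and $D=U\setminus S'$. We claim that the minor of $M(G)$ determined by $S'$ and $D$ is $I_\pi$. By Proposition 1, it suffices to consider elementary triples $(i,j,K')$ on $S'$.

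Every edge of $P$ that carries no $c_l$ is an edge of $G$, or its ends have a common child in $U$. Such a child lies in $D$ and serves only one edge, because $P$ has no chords. Inserting these children into $\pi$ gives a path of $G$. No $y_j$ is a collider on it, since its two neighbours on $P$ would then be adjacent in $U^m$. Thus, if $\pi$ refutes $(i,j,K')$, then $i$ and $j$ are d-connected given $K'\cup D$.

Conversely, suppose that some node between $i$ and $j$ is closed. The graph induced by $U^m$ on $S'$ consists of $P$ and of the edges joining each $c_l$ to its two parents on $P$. If the closed node is some $y_h\in K'$, it separates $i$ from $j$ in this graph. If it is some $c_l\notin K'$, then $\mathrm{An}(\{i,j\}\cup K'\cup D)\subseteq U\setminus c_l$. Both $c_l$ and its edge then disappear, and $i$ and $j$ are again separated. This proves the claim.

The path $\pi$ has at least five nodes, at least one sign $+$, and no two consecutive signs $+$. Five consecutive nodes with a $+$ inside give one of $M(N_1),M(N_2),M(N_3)$ as a minor, so $G$ is not tame. □

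## 4. A reduction for all finite systems

### 4.1. Local separation and clause games

We must bound a closure without knowing the rules. We use only the largest number of premises and the models in which the rules are valid.

**Definition 10.** A model $I$ is *$k$-separated* by a family $\Pi$ of signed paths if, for every $\theta\notin I$ and every choice of at most $k$ triples of $I$, some path of $\Pi$ refutes $\theta$ and none of the chosen triples.

**Lemma 11.** *If $I$ is $k$-separated by $\Pi$, every rule with at most $k$ premises that is valid in all $I_\pi$, $\pi\in\Pi$, is valid in $I$.*

**Proof.** An instance with premises in $I$ and conclusion outside $I$ would fail in some $I_\pi$. □

A *clause game* consists of a finite set $Y$ and four sets $\Gamma_{\mu\nu}$, $\mu,\nu\in\{0,1\}$, of clauses $\ell_1\wedge\ell_2\to\ell$ over $Y$. For $X\subseteq Y$, let $F_{\mu\nu}(X)$ be the set of heads of the clauses of $\Gamma_{\mu\nu}$ whose bodies lie in $X$. The *winning* sets form the least family that contains $\emptyset$, and that contains $X$ whenever, for some $\mu$, it contains both $F_{\mu0}(X)$ and $F_{\mu1}(X)$. The other sets are *losing*.

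The maps $F_{\mu\nu}$ are monotone, so subsets of winning sets are winning. The game is *deterministic* if the four sets of clauses coincide.

**Lemma 12.** *There is a constant $c$ such that, for games in which each element occurs in at most $c$ clauses, deciding whether a given set $X_0$ is winning is EXPTIME-hard. For deterministic games with this bound it is PSPACE-hard.*

**Proof.** Fix a one-tape alternating machine that decides an EXPTIME-complete language in polynomial space [3]. We may assume that each step consists of an existential choice $\mu$ followed by a universal choice $\nu$, and that the machine loops instead of rejecting.

Write a configuration as a padded cyclic word $(x_j)$, with the state attached to the scanned letter. The $j$th letter of its successor is $\delta_{\mu\nu}(x_{j-1},x_j,x_{j+1})$, for a fixed function $\delta_{\mu\nu}$. Let $Y$ consist of all $(j,s,s')$, where $j$ is a position and $s,s'$ are letters. Represent the configuration by the set of all $(j,x_j,x_{j+1})$. Put into $\Gamma_{\mu\nu}$ the clauses

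$$(j-1,s_1,s_2)\wedge(j+1,s_3,s_4)\to\bigl(j,\ \delta_{\mu\nu}(s_1,s_2,s_3),\ \delta_{\mu\nu}(s_2,s_3,s_4)\bigr)$$

in which no $s_i$ carries the accepting state.

A non-accepting configuration is mapped to its successor. An accepting one is mapped to a set with no element at four consecutive positions. This gap widens at each later step, whatever the choices, until the set is empty. So the initial configuration is winning exactly when the machine accepts. A deterministic machine for a PSPACE-complete language gives the second claim. □

From now on all games satisfy this bound. We consider two settings.

- **(D)** The game is deterministic, and $\omega$ is either $(+,-,+)$ or $(+,+,-)$. The family $\Pi$ consists of the paths whose signature is $\omega$, $(+,-)$, $(-,+)$ or $(+,+)$.
- **(A)** The game is arbitrary and $\omega=(+,-,+)$. The family $\Pi$ is as in (D), together with the paths of signature $(+,-,-)$.

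**Proposition 13.** *Fix $k\ge1$ and a setting. From a game and a set $X_0$ one can compute in polynomial time $S$, $J$ and $\theta$ such that:*

1. *if $X_0$ is winning, $\theta$ is derivable from $J$ by G1–G4;*
2. *if $X_0$ is losing, some model containing $J$ but not $\theta$ is $k$-separated by $\Pi$.*

The rest of this section proves the proposition. Subsets of $Y$ will be stored in conditioning sets, together with all their conjunctions of at most $k$ elements. One such conjunction distinguishes a losing set from any $k$ winning sets, and this is what gives $k$-separation.

### 4.2. The construction

Take an acyclic circuit of conjunctions whose input gates are the elements of $Y$. Every other gate $g$ has two inputs $g',g''$, possibly equal. Let $\mathrm{in}(g)\subseteq Y$ be the set of input gates on which $g$ depends, with $\mathrm{in}(\ell)=\{\ell\}$.

We require that each gate feed at most two gates, and that every nonempty subset of $Y$ of size at most $k$ equal $\mathrm{in}(g)$ for some non-input gate $g$. A circuit of polynomial size is obtained by making a chain of copies of each input and using a separate copy for each subset.

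Let $V=\mathbb Z_3\times\{0,1\}$. The *children* of $(i,0)$ and of $(i,1)$ are $(i+1,0)$ and $(i+1,1)$. The set $S$ consists of a variable $a$, the set $H=\{b_v:v\in V\}$, and further variables called *workers*. All workers, except the modes introduced below, are black or white.

**Arcs and gadgets.** An *arc* $z\to z'$ joins workers of opposite colours. Its *path at $v$* is

$$[a,z^+,z'^-,b_v]\ \text{ if $z$ is black},\qquad[a,z'^-,z^+,b_v]\ \text{ if $z$ is white}.$$

A *switch* consists of a black worker $e$ and two white workers $x,y$. Its path at $v$ is

$$[a,e^+,y^-,x^+,b_v]\ \text{ if }\omega=(+,-,+),\qquad[a,e^+,x^+,y^-,b_v]\ \text{ if }\omega=(+,+,-).$$

If $(a,b_v,K)$ is not refuted by these paths, then $z\in K$ implies $z'\in K$, and $e,x\in K$ implies $y\in K$.

For black workers $z_1,z_2,z_3$, a *gadget for* $z_1\wedge z_2\to z_3$ consists of a new switch, a new white worker $t$, and the arcs

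$$z_1\to t,\qquad t\to e,\qquad z_2\to x,\qquad y\to z_3 .$$

A *gadget for the pair* $(z_2,z_3)$ consists of a new switch and the last two arcs only. Its worker $e$ is called a *marker*. The paths of a gadget at $v$ are the paths at $v$ of its switch and its arcs.

**Workers.** Each $v\in V$ has three disjoint sets of workers.

- The *register* $R_v$ contains a black copy $Y_v$ of $Y$. For each non-input gate $g$ it contains *rungs* $g^1,\dots,g^{2k+2}$, the even ones black and the odd ones white. The top rung is also written $g$. The *register arcs* are $g^j\to g^i$ for $j>i$ of opposite parity, together with $g^1\to g'$ and $g^1\to g''$. A *double arc* is a pair $(z,z')$ of black workers joined by two consecutive register arcs.
- The set $Z_v$ contains the new workers of one gadget for $g'\wedge g''\to g$ for each non-input gate of $R_v$, and of one gadget for each double arc of $R_v$. Its set of markers is $E_v$.
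- The set $Q_v$ contains a white $p_\ell$ and a black $q_\ell$ for each $\ell\in Y_v$. For each $\mu,\nu$ and each clause $\ell_1\wedge\ell_2\to\ell$ of $\Gamma_{\mu\nu}$, it contains the new workers of a gadget for $q_{\ell_1}\wedge q_{\ell_2}\to\ell$, *labelled* $\mu$. Here $\ell$ is taken in the register of the child whose second coordinate is $\nu$. In (D) only $\mu=0$ is used. In (A), $Q_v$ also contains a *mode* $m_v$.

Put $E=\bigcup_vE_v$. Subsets of each $Y_v$ are identified with subsets of $Y$.

**Paths.** For each $v$ and each child $u$ of $v$, the family $\Pi_0$ contains:

- **(P1)** the paths at $v$ of the register arcs of $R_v$ and of the arcs $\ell\to p_\ell$ and $p_\ell\to q_\ell$;
- **(P2)** the paths at $v$ of the gadgets of $Q_v$, except that in (A) the path of $q_{\ell_1}\to t$ is replaced by $[a,q_{\ell_1}^+,t^-,m_v^{\pm},b_v]$, with sign $+$ for label 1 and $-$ for label 0;
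- **(P3)** $[a,q_\ell^+,b_u^-,b_v]$ for $q_\ell\in Q_v$;
- **(P4)** the paths at $v$ of the gadgets of $Z_u$;
- **(P5)** $[a,e^-,b_u^+,b_v]$ for $e\in E_u$;
- **(P6)** for each register arc of $R_u$, the path obtained from its path at $u$ by deleting $a$, giving $b_u$ the sign $+$, and appending $b_v$.

Inspection of the signatures shows that $\Pi_0\subseteq\Pi$. Let $I_0=\bigcap_{\pi\in\Pi_0}I_\pi$, which is a semi-graphoid.

**The set $J$.** For a worker $z$, let $\mathrm{nb}(z)$ be the set of the other variables that share a path of $\Pi_0$ with $z$. There is a constant $\Delta\ge2$, depending only on $k$ and $c$, that bounds $|\mathrm{nb}(z)|$ whenever $z$ is not a mode. The set $J$ consists of $(a,H,E)$ and of the *local triples*

$$\bigl(s\cup(S\setminus(\mathrm{nb}(z)\cup z)),\ z,\ C\bigr),$$

where $z$ is a worker, $s\in a\cup H$, $C\subseteq\mathrm{nb}(z)\setminus s$, $|C|\le\Delta$ and $(s,z,C)\in I_0$. It can be computed in polynomial time.

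For $K\subseteq S\setminus a$, write $\langle v,K\rangle$ for $(a,b_v,K\setminus b_v)$.

### 4.3. A locally separated model

Call $\langle v,K\rangle$ *forbidden* if $K\cap Y_v$ is losing, or if some child $u$ of $v$ has $b_u\in K$ and $K\cap Y_u$ losing. Let $I$ be the set of triples of $I_0$ in which no forbidden triple is g-included.

**Lemma 14.** $J\subseteq I$.

**Proof.** A path of $\Pi_0$ that refutes a local triple passes through $z$. It therefore meets the first component only in $s$, and refutes $(s,z,C)$, which is impossible. No forbidden triple is g-included in a local triple, because its second component is a worker.

On each path of $\Pi_0$ through $a$, some node before the first element of $H$ is closed given $E$. It is either a $+$ worker that is not a marker, or the marker in (P5). Hence $(a,H,E)\in I_0$. This triple involves no element of any $Y_v$, and $\emptyset$ is winning. □

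**Lemma 15.** *$I$ is $k$-separated by $\Pi$.*

**Proof.** Let $\theta'\notin I$, and let $\tau_i=(A_i,B_i,C_i)$ be at most $k$ triples of $I$. If $\theta'\notin I_0$, a path of $\Pi_0$ is as required. Otherwise a forbidden triple $\langle v,K\rangle\in I_0$ is g-included in $\theta'$. It suffices to refute that triple, since every $I_\pi$ is a semi-graphoid.

*Step 1: some child $u$ of $v$ has $b_u\in K$ and $X=K\cap Y_u$ losing.* This holds by definition unless $K\cap Y_v$ is losing. In that case $K\cap Y_v$ is nonempty. By (P1), $K$ contains $q_\ell$ for each $\ell\in K\cap Y_v$, and by (P3) it contains $b_u$ for both children.

Let $\mu=1$ if $v$ has a mode and it lies in $K$, and $\mu=0$ otherwise. By (P2), $K$ contains $F_{\mu0}(K\cap Y_v)$ and $F_{\mu1}(K\cap Y_v)$ in the registers of the respective children. One of these two sets is losing, and so are its supersets.

*Step 2: choice of a gate.* Say that $\tau_i$ *separates* two variables $s,s'$ if one is in $A_i$ and the other is in $B_i$. Then $(s,s',C_i)\in I$. Call $i$ *critical* if $\tau_i$ separates $a$ from $b_u$, or if it separates $a$ from $b_v$ and $b_u\in C_i$.

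For critical $i$, the set $C_i\cap Y_u$ is winning, so we can choose $\ell_i\in X\setminus C_i$. Moreover, $C_i$ is closed under the double arcs of $R_u$. This follows from (P1) at $u$ in the first case, and from (P5) and (P4) in the second.

Choose a non-input gate $g$ with $\mathrm{in}(g)\subseteq X$ such that $\mathrm{in}(g)$ contains all the $\ell_i$. We consider its rungs in $R_u$. Each $\ell_i$ is reached from each black rung of $g$ along double arcs. So no black rung of $g$ lies in $C_i$ when $i$ is critical.

On the other hand, the gadgets (P4) give $g\in K$. Since $b_u\in K$, the set $K$ is also closed under double arcs. Hence all black rungs of $g$ lie in $K$.

*Step 3: choice of a rung.* Say that $\tau_i$ *exposes* a black rung $g^j$ if it separates $g^j$ from $b_u$, or if it separates $g^j$ from $b_v$ and $b_u\in C_i$. By (P1) at $u$, respectively (P6), the set $C_i$ then contains every white rung below $g^j$ and no white rung above it.

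There is a white rung between any two black ones, so each $\tau_i$ exposes at most one black rung. Of the $k+1$ black rungs, choose one, $h$, that no $\tau_i$ exposes.

*Step 4: the path.* The path $[a,h^+,b_u^+,b_v]$ belongs to $\Pi$ and refutes $\langle v,K\rangle$. We check that it refutes no $\tau_i$.

- The pairs $a,h$ and $b_u,b_v$ are consecutive on paths of $\Pi_0$, so no $\tau_i$ separates them.
- A refutation through $h,b_u$ or through $h,b_v$ would mean that $\tau_i$ exposes $h$.
- A refutation through $a,b_u$ or through $a,b_v$ would mean that $i$ is critical and $h\in C_i$.

All six pairs are excluded. □

### 4.4. Derivations

In this subsection, "derivable" means derivable from $J$ by G1–G4. Every derivable triple is in $I_0$. Let $D_v$ be the set of workers that lie on a path of $\Pi_0$ through $b_v$. It is contained in the union of the following sets:

- $R_v\cup Q_v\cup E_v$;
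- $R_u\cup Z_u$, for the children $u$ of $v$;
- the workers $q_\ell$ of the parents of $v$.

**Lemma 16.** *Let $\langle v,K\rangle$ be derivable.*

1. *Let $z$ be a worker and $s\in\{a,b_v\}$. Suppose that every path of $\Pi_0$ through $s$ and $z$ has a node between them that is closed given $K$. If $z$ is a mode, suppose also that $K\cap\mathrm{nb}(z)$ contains no worker. Then $\langle v,K\mathbin\triangle z\rangle$ is derivable.*
2. *If $K'$ differs from $K$ only in workers outside $D_v$, then $\langle v,K'\rangle$ is derivable.*
3. *Let $u\ne v$. If $b_u\in K$ and $\langle u,K\setminus b_v\rangle$ is derivable, then so is $\langle v,K\setminus b_u\rangle$. If $b_u\notin K$ and $\langle u,K\cup b_v\rangle$ is derivable, then so is $\langle v,K\cup b_u\rangle$.*

**Proof.** By G4, followed by G3 or G2,

$$(s,s',K_0),\ (s,z,K_0\cup s')\vdash(s,s',K_0\cup z),\qquad(s,s',K_0\cup z),\ (s,z,K_0)\vdash(s,s',K_0).\tag{1}$$

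Taking $s=a$, $s'=b_v$ and $z=b_u$ proves part 3.

For part 1, let $\{s,s'\}=\{a,b_v\}$ and $K_0=K\setminus\{z,b_v\}$. On no path of $\Pi_0$ does $s'$ lie between $s$ and $z$. Hence $(s,z,K_0)$ and $(s,z,K_0\cup s')$ are in $I_0$. Each conditioning set meets $\mathrm{nb}(z)$ in at most $\Delta$ elements, so each of these triples is g-included in a local triple. Now apply (1).

For part 2, a worker outside $D_v$ that is not a mode can be changed by part 1 with $s=b_v$. Consider a mode $m_w$ with $w\neq v$. The workers of $\mathrm{nb}(m_w)$ lie in $Q_w$. Those that are in $D_v$ are workers $q_\ell$ of a parent of $v$, and they are not in $K$, by (P3) for that parent. Remove the other ones, change $m_w$ by part 1 with $s=b_v$, and restore them. □

We call a variable *present* if it is in the current set $K$. Unless stated otherwise, we apply part 1 with $s=b_v$ to black workers, and with $s=a$ to white workers and modes. The paths of arcs and switches then impose the following conditions.

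- **(α)** An arc $z\to z'$ allows $z$ to be changed when $z'$ is present. It allows $z'$ to be changed when $z$ is absent.
- **(β)** A switch allows $x$ and $y$ to be changed when $e$ is absent. It allows $e$ to be changed when $x$ is absent or $y$ is present.

Put $O=H\cup E$. For $X\subseteq Y$, let $R_v[X]$ consist of $X\subseteq Y_v$ and all rungs of the gates $g$ with $\mathrm{in}(g)\subseteq X$. This set is closed under the register arcs. Let $Z_v[X]$ contain, from each gadget of $Z_v$:

- $y$, if $z_3\in R_v[X]$;
- $x$, if $z_2\in R_v[X]$;
- $e$ and $t$, if the gadget has a $z_1$ and $z_1\in R_v[X]$.

Say that *$v$ produces $X$* if $\langle v,O\cup R_v[X]\cup L'\rangle$ is derivable for some $L'$ contained in the union of $Q_v$ and the sets $R_w\cup Z_w$ of the children $w$ of $v$.

**Lemma 17.** *Let $u,u'$ be the two children of $v$, and let $L\subseteq R_{u'}\cup Z_{u'}$. If $\langle v,O\cup L\rangle$ is derivable and $u$ produces $X$, then $\langle v,O\cup L\cup R_u[X]\cup Z_u[X]\rangle$ is derivable.*

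**Proof.** We change the conditioning set of $\langle v,O\cup L\rangle$ in five stages.

*(a) Remove $b_u$.* The triple $\langle u,O\setminus b_v\rangle$ is g-included in $(a,H,E)$, and $L$ is disjoint from $D_u$. So parts 2 and 3 of Lemma 16 apply. From now on, the paths (P5) and (P6) for $v$ and $u$ are closed at $b_u$.

*(b) Remove the markers of $E_u$. Then add the workers $x\in Z_u[X]$ of the gadgets of double arcs.* Conditions (α) and (β) hold.

*(c) Treat the gates, each one before its inputs.* At a gate $g$, first add its workers in $R_u[X]$, using $s=b_v$ for both colours. Then, if $g$ is not an input gate, add those of the workers $y,x,e,t$ of its gadget that lie in $Z_u[X]$, in this order.

Apart from (P6), the paths through $b_v$ and a worker $z\in R_u$ belong to arcs $z\to t$, $z\to x$ and $y\to z$ of gadgets. When $z$ is added, the heads of the first two kinds of arc are already present, and the tails of the third kind are still absent.

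For the workers of the gadget, (α) holds because the inputs of $g$ are still absent and $y$ is added only if $g$ is present. When $e$ is added and $x$ is present, both inputs of $g$ are in $R_u[X]$. Then $y$ is present, and (β) holds.

*(d) Add the workers $y\in Z_u[X]$ of the gadgets of double arcs. Then restore the markers.* Condition (β) holds for the markers because $R_u[X]$ is closed under double arcs. We have now derived $\langle v,K\setminus b_u\rangle$, where $K=O\cup L\cup R_u[X]\cup Z_u[X]$.

*(e) Restore $b_u$.* Let $L'$ witness that $u$ produces $X$. The set $L'$ is disjoint from $D_v$: indeed $u$ is not a parent of $v$, and a child of $u$ is neither $v$ nor a child of $v$. The set $L\cup Z_u[X]$ is disjoint from $D_u$.

By part 2 of Lemma 16, both $\langle v,(K\cup L')\setminus b_u\rangle$ and $\langle u,K\cup L'\rangle$ are derivable. Part 3 gives $\langle v,K\cup L'\rangle$, and part 2 gives $\langle v,K\rangle$. □

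**Lemma 18.** *Every $v\in V$ produces every winning set.*

**Proof.** We use induction on the definition of winning sets. For $X=\emptyset$, the triple $\langle v,O\rangle$ is g-included in $(a,H,E)$.

Otherwise choose $\mu$ such that $F_{\mu0}(X)$ and $F_{\mu1}(X)$ are winning at an earlier stage, with $\mu=0$ in (D). Two applications of Lemma 17 derive a triple $\langle v,K\rangle$ in which $O$ is present and the two children's registers contain these two sets. All workers of $R_v\cup Q_v$ are still absent. Continue as follows.

*(a) If $\mu=1$, add $m_v$.* This is allowed because all $q_\ell$ and $t$ of $Q_v$ are absent.

*(b) Fill the gadgets of $Q_v$.* In the gadget for $q_{\ell_1}\wedge q_{\ell_2}\to\ell$, add $y$ if $\ell$ is present, and then $x$ if $\ell_2\in X$. Then add $e$ and $t$ if $\ell_1\in X$ and the label is $\mu$. If $e$ is added and $x$ is present, then $\ell\in F_{\mu\nu}(X)$ for the relevant $\nu$, so $y$ is present. Thus (α) and (β) hold.

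*(c) Add $q_\ell$ for $\ell\in X$.* The arcs $q_\ell\to x$ have their heads present. So do the arcs $q_\ell\to t$ with label $\mu$, and the paths with the other label are closed at $m_v$. The paths (P3) are closed at $b_u$, which is present. Finally, $p_\ell$ is absent.

*(d) Add $p_\ell$ for $\ell\in X$. Then add $R_v[X]$,* taking each gate after its inputs and its rungs from bottom to top. Each head precedes its tails, so (α) holds. The only other paths to consider are the paths (P6) of the parents of $v$. Between a black worker and $b_v$, they coincide with paths (P1).

The resulting triple shows that $v$ produces $X$. □

**Proof of Proposition 13.** Fix $v$ and a child $u$, and put

$$\theta=\langle v,\ O\cup R_u[X_0]\cup Z_u[X_0]\rangle .$$

If $X_0$ is winning, $\theta$ is derivable by Lemmas 18 and 17. If $X_0$ is losing, $\theta$ is forbidden, and so $\theta\notin I$. By Lemmas 14 and 15, $I$ is then the required model. □

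## 5. The dichotomy

**Theorem 19.** *Let $\mathcal R$ be a finite system.*

1. *If $\mathcal R$ is valid in at least one of $N_1,N_2,N_3$, its implication problem is PSPACE-hard.*
2. *If $\mathcal R$ is valid in both $N_1$ and $N_3$, its implication problem is EXPTIME-complete.*

**Proof.** Let $k\geq1$ bound the number of premises of the rules of $\mathcal R$.

Suppose that $\mathcal R$ is valid in $N_1$, and apply Proposition 13 in setting (D) with $\omega=(+,-,+)$. By Lemmas 4 and 5, $\mathcal R$ is valid in $I_\pi$ for all $\pi\in\Pi$. If $X_0$ is winning, $\theta$ is in the closure of $J$, because that closure is a semi-graphoid. If $X_0$ is losing, Lemma 11 gives a model closed under $\mathcal R$ that contains $J$ but not $\theta$. Lemma 12 now yields PSPACE-hardness.

If $\mathcal R$ is valid in $N_2$, use the same setting and replace all triples by their duals. Derivability by G1–G4 is preserved. The dual model is $k$-separated by paths with signatures $(-,+,-)$, $(-,+)$, $(+,-)$ and $(-,-)$, and Lemmas 4 and 5 apply again. For $N_3$, dualize setting (D) with $\omega=(+,+,-)$. The signature $(-,-,+)$ is that of $N_3$ read backwards.

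If $\mathcal R$ is valid in $N_1$ and $N_3$, the first argument applies in setting (A) and gives EXPTIME-hardness. Membership in EXPTIME was noted in Section 2. □

**Theorem 20.** *Let $\mathcal G$ be a finite family of DAGs.*

1. *If all members of $\mathcal G$ are tame, then for some $d$ the system consisting of G1–G5 and $T_d$ is valid in $\mathcal G$, and its implication problem is solvable in polynomial time.*
2. *Otherwise, every finite system valid in $\mathcal G$ has a PSPACE-hard implication problem.*
3. *If both $M(N_1)$ and $M(N_3)$ are minors of models of members of $\mathcal G$, every finite system valid in $\mathcal G$ has an EXPTIME-complete implication problem.*

**Proof.** Part 1 follows from Theorems 9 and 7. Parts 2 and 3 follow from Lemma 4 and Theorem 19. □

**Corollary 21.** *Some finite system is valid in all graphoids on four variables and has a polynomial-time implication problem. No finite system valid in all DAGs on five nodes has a polynomial-time implication problem.*

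**Proof.** For the first claim, take G1–G5 and $T_3$, and use Lemma 6 and Theorem 7. The second claim follows from Theorem 19, since P ≠ EXPTIME. □

The second claim covers every finite group of rules that generates the graphoid closure. It also covers every finite strengthening that is sound for a notion of independence able to represent $N_1$ and $N_3$. For none of these can a fast closure, or any other data structure, be both built and queried in polynomial time.

The next result shows that the finiteness of the system is essential.

**Corollary 22.** *Let $\mathcal K$ be a finite family of semi-graphoids containing $M(N_1)$ and $M(N_3)$. The set of all rules valid in $\mathcal K$ has a polynomial-time implication problem, and no finite set of rules defines the same closure.*

**Proof.** Substituting into a derivation gives a derivation. Hence $\theta$ follows from $J$ by rules valid in $\mathcal K$ exactly when the rule with letters $S$, premises $J$ and conclusion $\theta$ is itself valid in $\mathcal K$. On $r$ variables this rule has $(|S|+2)^r$ instances, so its validity can be tested in polynomial time. A finite set of rules defining the same closure would be a finite system valid in $N_1$ and $N_3$, contradicting Theorem 19. □

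Every DAG model is induced by a strictly positive discrete distribution [17]. Therefore the rules valid for all discrete distributions of five variables have no finite basis, and neither do the rules valid for all strictly positive ones.

## 6. Conclusions

Unless P = PSPACE, a finite family of Bayesian networks admits a valid finite system with polynomial-time implication exactly when it avoids $N_1$, $N_2$ and $N_3$ as minors. When it does, one threshold rule added to the graphoid properties suffices, and Algorithm 1 represents the closure by projections of bounded size. The degree of the polynomial depends on the family, and the threshold rules are not sound for arbitrary distributions.

Two questions remain. In the case covered by part 2 but not by part 3 of Theorem 20, we have proved only PSPACE-hardness. We do not know whether some valid finite system is then in PSPACE. Moreover, although Theorem 19 applies to any family of models with one of the three minors, the converse has been proved only for finite families of DAGs. A classification for infinite families, or for arbitrary graphoids, is open.
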